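\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{The Number of Wiener Processes Needed to Stabilize a Deterministic Input-Affine System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic input-affine system can be randomized by a time-invariant feedback law $u\,dt=v(x)dt+B(x)\circ dw$. This paper asks how many Wiener processes such a law, smooth outside the origin, needs in order to make the origin globally asymptotically stable in probability. Let $\nu$ be the least number for which some law leaves no nonzero equilibrium. It is proved that a smooth system has a stabilizer if and only if it is asymptotically controllable, and that the least number of Wiener processes is then $\nu$ or $\nu+1$. If, in addition, the Lie algebra of the system has rank at least two at each nonzero state that an input can hold at rest, then $d\ge1$ processes suffice if and only if $d\ge\nu$. For every $k\ge1$, a controllable polynomial driftless system is given which needs exactly $k$ processes. A second family shows that the rank assumption cannot be omitted.
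\end{abstract}

\section{Introduction}

This paper identifies the obstruction to stabilizing a deterministic input-affine system with a prescribed number of Wiener processes.

Every asymptotically controllable system has a discontinuous stabilizer \cite{clss,ab}, but it may have no continuous time-invariant one \cite{artstein,brockett}. For controllable driftless systems, smooth time-varying laws are a remedy \cite{coron}. Nishimura, Tanaka, Wakasa, and Yamashita \cite{ntwy} used white noise instead. They gave a sufficient condition in terms of a stochastic control Lyapunov function, and treated the Brockett integrator with one Wiener process. Later designs \cite{nishimura,hoshino} also start from a suitable Lyapunov function or from a particular class of systems. Recently, Elamvazhuthi \cite{elam} stabilized fully actuated systems on bounded domains and compact manifolds with one Wiener process per input, and left the nonholonomic case for future work. For that case, stabilization of densities is known \cite{eb}. Cesaroni \cite{cesaroni} used the semiconcave control Lyapunov functions of Rifford \cite{rifford} to show that weak noise preserves open-loop stabilizability. These works do not decide which systems have a stochastic stabilizer, or whether one Wiener process is as effective as several.

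Both questions are answered here for smooth systems and laws that are smooth outside the origin. A stabilizer exists exactly when the system is asymptotically controllable. The number of Wiener processes that it needs is unbounded, even among controllable polynomial driftless systems. This number is determined within one by a condition on the common zeros of vector fields. Under a mild rank assumption, the same condition is necessary and sufficient for each number $d\ge1$ of processes.

Subsection~\ref{sec:mot} explains the obstruction, and Section~\ref{sec:pre} collects definitions and tools. The main results are stated in Subsection~\ref{sec:thm} and proved in the remainder of Section~\ref{sec:main}. Section~\ref{sec:case} computes the number of Wiener processes for two families of systems. Section~\ref{sec:con} contains the conclusion.

Throughout, smooth means $C^\infty$, and
\[
\Omega:=\R^n\setminus\{0\},\qquad A_k:=\{2^k\le|x|\le2^{k+1}\},\quad k\in\mathbb Z.
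\]
The words closed, relatively compact, and locally finite refer to $\Omega$. The Lie derivative of $\varphi$ along a vector field $X$ is written $X\varphi$, and the flow of $X$ is written $e^{tX}$. Matrices carry the Frobenius norm, $e_j$ is a standard basis vector, and $\circ\,dw$ denotes the Stratonovich differential.

\subsection{Motivation}\label{sec:mot}

Let the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
be considered, where $f$ and $g=[g_1\ \cdots\ g_m]$ are smooth and $f(0)=0$. If the closed-loop drift and all the diffusion coefficients vanish at a nonzero state, then the path from that state never moves. A stabilizer must exclude such states.

For the Brockett integrator this is easy, because a nonzero constant input leaves no equilibrium. In general it may be impossible. Suppose that the state space contains a projective plane, and that at the state represented by $\pm p\in\Sp^2$ the available velocities are the multiples of $p$. With one Wiener process, the drift and the diffusion coefficient there are $a_0(p)p$ and $a_1(p)p$, where $a_0$ and $a_1$ are odd functions. By the Borsuk--Ulam theorem they have a common zero.

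The main task is to show that forced equilibria are essentially the only obstruction. The difficulty is that the noise may have to vanish somewhere. At such states, the drift that prevents an equilibrium may point in a useless direction. It is shown below that, under the rank assumption, these states can be placed so that the system is able to go around them.

\section{Preliminary Discussion}\label{sec:pre}

This section fixes the notions of stabilizer and controllability, and records the tools used later.

\subsection{Stochastic Stabilizers and Lyapunov Functions}

A \emph{law of order $d\ge0$} is a pair of smooth maps $v:\Omega\to\R^m$ and $B:\Omega\to\R^{m\times d}$. With independent standard Wiener processes $w_1,\dots,w_d$, the input $u\,dt=v\,dt+B\circ dw$ gives
\begin{equation}\label{eq:cl}
dx=(f+gv)\,dt+\sum_{l=1}^d\sigma_l\circ dw_l,\qquad
\cL=f+gv+\frac12\sum_{l=1}^d\sigma_l^2 .
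\end{equation}
Here $\sigma_l:=gBe_l$, and $\cL$ is the infinitesimal generator. From each $x_0\in\Omega$ there is a unique solution up to its lifetime $\zeta$ in $\Omega$.

\begin{definition}[stabilizer]
A law is a \emph{stabilizer} if the origin is globally asymptotically stable in probability, that is,
\begin{itemize}
\item[(S1)] $\Pr\{\sup_{t<\zeta}|x(t)|>\varepsilon\}\to0$ as $x_0\to0$, for every $\varepsilon>0$;
\item[(S2)] $\Pr\{\lim_{t\uparrow\zeta}x(t)=0\}=1$ for every $x_0\in\Omega$.
\end{itemize}
A path that reaches the origin in finite time is kept there by $u=0$. The least order of a stabilizer is denoted by $N$, with $N=\infty$ if there is none.
\end{definition}

\begin{definition}[spurious equilibrium]
A \emph{spurious equilibrium} of a law is a point of $\Omega$ where $f+gv=0$ and $gB=0$. The least order of a law without spurious equilibria is denoted by $\nu$.
\end{definition}

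Clearly $\nu\le N$. The order of a law can always be raised by adding zero columns to $B$. The next lemma is the usual Lyapunov criterion \cite{khas}, without smoothness at the origin.

\begin{lemma}\label{lem:lyap}
Let $V:\Omega\to(0,\infty)$ be smooth, with $V\to0$ as $x\to0$ and $V\to\infty$ as $|x|\to\infty$. If $\cL V<0$ on $\Omega$, then the law is a stabilizer.
\end{lemma}

\begin{proof}
The process $V(x(t))+\int_0^t|\cL V|\,ds$ is a nonnegative local martingale on $[0,\zeta)$. Hence $\Pr\{\sup V\ge c\}\le V(x_0)/c$, which gives (S1). Moreover, both terms have finite limits almost surely as $t\uparrow\zeta$. If the limit of $V$ were positive, the path would stay in a compact subset of $\Omega$. Then $\zeta=\infty$, and the integral would diverge. This gives (S2).
\end{proof}

\subsection{Asymptotic Controllability and the Support Theorem}

\begin{definition}[asymptotic controllability]
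The system \eqref{eq:sys} is \emph{asymptotically controllable} if
\begin{itemize}
\item[(A1)] for every $x_0\in\Omega$ and $r>0$, a bounded measurable input steers $x_0$ into $\{|x|<r\}$ in finite time;
\item[(A2)] for every $\varepsilon>0$ there is $\delta>0$ such that, if $|x_0|<\delta$, this can be done inside $\{|x|<\varepsilon\}$ for every $r$.
\end{itemize}
It is so \emph{with small controls} if in (A2) one can also require $|u|<\varepsilon$.
\end{definition}

The standard definition of global asymptotic controllability \cite{clss} implies (A1) and (A2).

The support theorem of Stroock and Varadhan \cite{sv} is used in the following form. Consider a Stratonovich equation with smooth, compactly supported coefficients. Then the support of the law of its solution in $C([0,T];\R^n)$ is the closure of the set of solutions obtained by replacing $w$ with piecewise smooth functions.

\begin{lemma}\label{lem:nec}
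If a stabilizer exists, then \eqref{eq:sys} is asymptotically controllable.
\end{lemma}

\begin{proof}
Fix $x_0$ and $r$. By (S2), there are a rational $T$ and a relatively compact open set $G\subset\Omega$ such that the event $\{x([0,T])\subset G,\ |x(T)|<r\}$ has positive probability. By (S1), one can take $G\subset\{|x|<\varepsilon\}$ when $|x_0|$ is below a bound depending only on $\varepsilon$. Cut off the coefficients outside $\overline G$. The event is an open set of paths, so it contains a trajectory of \eqref{eq:sys} with a bounded input $u=v+B\dot w$.
\end{proof}

\subsection{Gauges and Generic Perturbations}

A \emph{gauge} is a positive continuous function on $\Omega$. If positive constants are attached to a locally finite family of compact sets, there is a gauge lying below each constant on its set, and one lying above. Let $(\chi_k)$ be a smooth partition of unity with $\chi_k$ supported in $A_{k-1}\cup A_k\cup A_{k+1}$. Then
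\begin{equation}\label{eq:beta}
\beta=\sum_k\varepsilon_k\chi_k,\qquad\varepsilon_k>0,
\end{equation}
is a smooth gauge. If the $\varepsilon_k$ are small enough, $\beta+|\nabla\beta|$ lies below any given gauge.

\begin{lemma}\label{lem:sard}
Let $Z$ be a manifold and $\Pi$ a finite-dimensional vector space. Let $F(z,\pi)$ be a smooth vector-valued map on $Z\times\Pi$, affine in $\pi$, whose linear part has rank greater than $\dim Z$ at every $z$. Then $F(\cdot,\pi)$ has no zero for almost every $\pi$.
\end{lemma}

\begin{proof}
Near each $z$, select $\dim Z+1$ components of $F$ whose linear parts are independent. Their common zeros form a manifold of dimension $\dim\Pi-1$, whose projection to $\Pi$ is a null set. Countably many such neighborhoods cover $Z$.
\end{proof}

\section{Stochastic Stabilization with a Prescribed Number of Wiener Processes}\label{sec:main}

The main results are stated first. The proof then proceeds from open-loop trajectories to a piecewise smooth control Lyapunov function, and finally to a smooth stochastic one.

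\subsection{Necessary and Sufficient Condition for Stochastic Stabilizers}\label{sec:thm}

Define
\begin{align*}
E&:=\{x\in\Omega\mid f(x)\in\im g(x)\},\\
\Lambda&:=\{x\in\Omega\mid \dim\mathrm{Lie}(f,g_1,\dots,g_m)(x)\ge2\}.
\end{align*}
Thus $E$ consists of the nonzero states that an input can hold at rest, and $\Lambda$ is open. If the system is asymptotically controllable, then $g\ne0$ on $E$, since a state with $f=0$ and $g=0$ cannot be moved.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item The system \eqref{eq:sys} has a stabilizer if and only if it is asymptotically controllable. In that case
\[
\nu\le N\le\min\{\nu+1,\,m\}.
\]
\item Suppose that the system is asymptotically controllable and $E\subset\Lambda$. Let $d\ge1$. Then a stabilizer of order $d$ exists if and only if some law of order $d$ has no spurious equilibrium. In particular, $N=\nu$ whenever $\nu\ge1$.
\end{enumerate}
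\end{theorem}

The condition $E\subset\Lambda$ holds if $\rank g\ge2$ on $E$. It also holds if $n\ge2$ and the accessibility rank condition is satisfied. The restriction $d\ge1$ is essential, because the Brockett integrator has $\nu=0$ and $N=1$. Theorem~\ref{thm:main} is deduced from the following construction.

\begin{theorem}\label{thm:con}
Let \eqref{eq:sys} be asymptotically controllable. Let $(v_0,B_0)$ be a law of order $d\ge1$ such that
\begin{equation}\label{eq:hyp}
x\in E,\ \ (gB_0)(x)=0\quad\Longrightarrow\quad x\in\Lambda,\ \ (f+gv_0)(x)\ne0 .
\end{equation}
Then there is a stabilizer $(v,B)$ of order $d$, together with a function $V$ as in Lemma~\ref{lem:lyap}. The quantity $|B|+|\partial B/\partial x|$ can be kept below any given gauge.

If the system is asymptotically controllable with small controls and $v_0(x)\to0$ as $x\to0$, then one can also have $v(x)\to0$ as $x\to0$.
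\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Necessity follows from Lemma~\ref{lem:nec} and $\nu\le N$. Let the system be asymptotically controllable. Since $g\ne0$ on $E$, the law $(0,I_m)$ satisfies \eqref{eq:hyp}, so $N\le m$.

Let $(v_*,B_*)$ have order $\nu$ and no spurious equilibrium. Put $X=f+gv_*$ and $B_0=[B_*\ \ g^TX]$. If $x\in E$ and $gB_*=0$ at $x$, then $X(x)$ is a nonzero vector in $\im g(x)$, so $gg^TX\ne0$ at $x$. Hence $(0,B_0)$ satisfies \eqref{eq:hyp}, and $N\le\nu+1$.

Finally, if $E\subset\Lambda$, every law without spurious equilibria satisfies \eqref{eq:hyp}.
\end{proof}

\begin{remark}
In the last case of Theorem~\ref{thm:con}, take a gauge that tends to zero at the origin. Then $v$, $B$, and the Wong--Zakai correction term all extend continuously by zero. Thus, with small controls, $\min\{\nu+1,m\}$ Wiener processes always give a stabilizer that is continuous on $\R^n$, which is the regularity sought in \cite{ntwy}.
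\end{remark}

\begin{corollary}\label{cor:rank}
Let \eqref{eq:sys} be asymptotically controllable. If $E\subset\Lambda$ and $\rank g\ge r$ on $E$, where $1\le r\le n$, then $N\le\lfloor n/r\rfloor$.
\end{corollary}

\begin{proof}
Put $d=\lfloor n/r\rfloor$. Apply Lemma~\ref{lem:sard} to $(f+gv,gB)$ on the open set $\{\rank g\ge r\}$, with constant $(v,B)$ as the parameter. The rank is at least $r(d+1)>n$. Spurious equilibria lie in $E$, so $\nu\le d$.
\end{proof}

\begin{corollary}\label{cor:dl}
Let $f=0$ and $n\ge2$, and let $g_1,\dots,g_m$ be bracket generating on $\R^n$. For $d\ge1$, a stabilizer of order $d$ exists if and only if there are $d+1$ combinations of the $g_j$, with smooth coefficients, that have no common zero in $\Omega$. The stabilizer can then be taken smooth on $\R^n$ and zero at the origin.
\end{corollary}

\begin{proof}
The Chow--Rashevskii theorem, applied in balls, gives asymptotic controllability. Theorems~\ref{thm:main} and~\ref{thm:con} give the equivalence and a function $V$. With $\beta$ as in \eqref{eq:beta}, the law
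\[
\Big(\beta^2v-\tfrac12\beta\sum_l(\sigma_l\beta)Be_l,\ \ \beta B\Big)
\]
has generator $\beta^2\cL$, so it is a stabilizer by Lemma~\ref{lem:lyap}. If $\varepsilon_k\to0$ fast enough as $k\to-\infty$, this law and all its derivatives tend to zero at the origin.
\end{proof}

The rest of this section proves Theorem~\ref{thm:con}. Its assumptions are in force, and $X_0:=f+gv_0$.

\subsection{Trajectories that Avoid the Zeros of the Noise}

First, a bound on the inputs is fixed. Steer $x\in A_k$ toward the origin, and stop when the norm first equals $3\cdot2^{k-2}$. This endpoint lies in the interior $A_{k-1}^\circ$. Approximate the input in $L^1$ by a piecewise constant one with rational values. The new input works for all initial states near $x$, and $A_k$ is compact. Hence there are numbers $r_k$ and $\rho_k$ with the following property.
\begin{itemize}
\item[(R)] Each $x\in A_k$ is steered into $A_{k-1}^\circ$, inside $D_k:=\{2^{k-1}<|x|<r_k\}$, by a piecewise constant input with values in $\Q^m$ of norm less than $\rho_k$.
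\end{itemize}
By (A2), the choices can be made so that $r_k\to0$ as $k\to-\infty$. The family $(D_k)$ is then locally finite. Take a gauge $\rho\ge|v_0|$ with $\rho\ge\rho_k$ on $D_k$. In the last case of Theorem~\ref{thm:con}, one can arrange $\rho_k\to0$ as $k\to-\infty$, and hence $\rho(x)\to0$ as $x\to0$. The set
\[
E_\rho:=\{x\in\Omega\mid f(x)+g(x)u=0\text{ for some }|u|\le\rho(x)\}\subset E
\]
is closed.

The Lie algebra enters only through the next lemma. Put
\[
\Lambda_1:=\{x\in\Lambda\mid\rank[f\ g](x)\le1\}.
\]

\begin{lemma}\label{lem:hyper}
Let $X=f+gu$ with constant $u$. Then $\Lambda_1\cap\{X\ne0\}$ is covered by countably many hypersurfaces transverse to $X$. In particular, a nonconstant trajectory of $X$ lies in $\Lambda_1$ at only countably many times.
\end{lemma}

\begin{proof}
Cover $\{X\ne0\}$ by countably many charts in which $X=\partial_1$, and let $z\in\Lambda_1$ lie in one of them. Consider the vector fields whose components $2,\dots,n$, restricted to the $x_1$-line through $z$, vanish to infinite order at $z$. They form a Lie algebra containing $X$. Since $z\in\Lambda$, this algebra does not contain all the $g_i$.

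So one of the components $2,\dots,n$ of some $g_i$, say $c$, has $\partial_1^jc(z)\ne0$ for a least $j$. Since $g_i(z)$ is parallel to $X(z)$, one has $j\ge1$. Thus $z$ lies on the hypersurface $\{\partial_1^{j-1}c=0,\ \partial_1^jc\ne0\}$. There are countably many hypersurfaces of this form, and a trajectory meets each at isolated times.
\end{proof}

\begin{proposition}\label{prop:avoid}
There is a smooth $B_1:\Omega\to\R^{m\times d}$ such that the closed set
\[
P:=\{x\in E_\rho\mid (gB_1)(x)=0\}
\]
has the following property. Each $x\in A_k$ is joined to $A_{k-1}^\circ$, inside $D_k$, by a finite chain of forward integral arcs. Each arc is either an arc of $X_0$, or is disjoint from $P$ and is an arc of $f+gu$ with constant $|u|<\rho_k$.
\end{proposition}

\begin{proof}
\emph{Step 1: choice of $B_1$.} The set $O:=\Lambda\cap\{X_0\ne0\}$ is open. By \eqref{eq:hyp}, $gB_0\ne0$ on the closed set $E_\rho\setminus O$. Let $\Pi$ be the space of polynomial maps $\R^n\to\R^m$ of degree at most $n$, with any norm. Choose a smooth gauge $\kappa$ with $\kappa|g\pi|<|gB_0|$ on $E_\rho\setminus O$ whenever $\|\pi\|\le1$. Let $B_1$ be obtained by adding $\kappa\pi$ to the first column of $B_0$. Then
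\[
P\subset O\cap\{g\ne0\}\qquad\text{for }\|\pi\|\le1 .
\]

The values of $\pi$ at $n+1$ distinct points can be prescribed freely. Lemma~\ref{lem:sard} therefore gives the following statement. Let $z_0,\dots,z_n:Z\to\Omega$ be smooth maps that take pairwise distinct values at each point of $Z$ and satisfy
\begin{equation}\label{eq:count}
\sum_{j=0}^n\rank g(z_j)>\dim Z .
\end{equation}
Then, for almost every $\pi$, there is no point of $Z$ at which all the $z_j$ lie in $P$. This is applied to two countable collections of maps.

(a) For rational $t_0,\dots,t_n$, let $z_j(y)=e^{t_jX_0}y$. Here $Z\subset\R^n$ is the open set where these points are defined, distinct, and in $\{g\ne0\}$. Then \eqref{eq:count} holds.

(b) Let $X=f+gu$ and $Y=f+gu'$ with $u,u'\in\Q^m$, and let $s_0,\dots,s_n$ be rational. Choose $I\subset\{0,\dots,n\}$ and, for each $j\in I$, a hypersurface $S_j$ from Lemma~\ref{lem:hyper} for $X$. Put
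\[
z_j(y,t_0,\dots,t_n)=e^{t_jX}e^{s_jY}y .
\]
Let $Z$ be the set where these points are defined, distinct, and in $\{g\ne0\}$, with $z_j\in S_j$ for $j\in I$ and $\rank g(z_j)\ge2$ for $j\notin I$. The variable $t_j$ moves only $z_j$, and for $j\in I$ it moves $z_j$ transversally to $S_j$. Hence $Z$ is a manifold of dimension $2n+1-|I|$. The sum in \eqref{eq:count} is at least $2n+2-|I|$, so \eqref{eq:count} holds.

Fix $\pi$, with $\|\pi\|\le1$, outside all the resulting null sets. Since $X_0\ne0$ on $P$, collection (a) gives
\begin{itemize}
\item[(i)] if $x\in P$, then $e^{tX_0}x\notin P$ for some arbitrarily small $t>0$.
\end{itemize}
A point of $P$ at which $\rank g=1$ belongs to $\Lambda_1$, because $f\in\im g$ there. Hence collection (b) gives
\begin{itemize}
\item[(ii)] for $X,Y,s_j$ as in (b) and any $y$ and $T$, if the $n+1$ arcs $\{e^{tX}e^{s_jY}y\mid0\le t\le T\}$ in $\Omega$ are nonconstant and pairwise disjoint, then one of them misses $P$.
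\end{itemize}

\emph{Step 2: detours.} Let $\gamma:[0,T]\to D_k$ be an arc of $X=f+gu$, with $u\in\Q^m$, $|u|<\rho_k$, and $\gamma(0)\notin P$. The claim is that $\gamma(0)$ can be joined to points arbitrarily near $\gamma(T)$ by arcs in $D_k\setminus P$ with constant inputs of norm less than $\rho_k$.

Suppose that $\gamma$ meets $P$, first at time $t_1>0$. Then $\gamma$ is nonconstant and lies in $\Lambda$ near $t_1$. By Lemma~\ref{lem:hyper}, there is $t_0<t_1$ such that $\rank[f\ g]\ge2$ at $y=\gamma(t_0)$. Choose $u'\in\Q^m$ with $|u'|<\rho_k$ such that $Y=f+gu'$ and $X$ are independent at $y$.

For small $s$, the curve $s\mapsto e^{sY}y$ lies in $D_k\setminus P$, and $X$ is nowhere tangent to it. Each orbit of $X$ therefore meets this curve in a countable set. So there are arbitrarily small $s_0,\dots,s_n>0$ for which the points $e^{s_jY}y$ lie on different orbits. The arcs of $X$ of duration $T-t_0$ from these points are compact and disjoint. They remain so when the $s_j$ are replaced by nearby rational numbers. They lie in $D_k$ and end near $\gamma(T)$, and one of them misses $P$ by (ii). Following $\gamma$ up to $y$, then $Y$, and then this arc proves the claim.

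\emph{Step 3: concatenation.} Let $x\in A_k$, and take the input in (R). It works for all initial states near $x$. If $x\in P$, first leave $P$ by a short arc of $X_0$, using (i). Then apply Step 2 to the constant pieces of the input in turn. Each time, keep the endpoint error so small that the remaining pieces still lead to $A_{k-1}^\circ$ inside $D_k$.
\end{proof}

\subsection{A Piecewise Smooth Control Lyapunov Function}

The chains are now thickened into tubes, in the manner of the patchy feedbacks of Ancona and Bressan \cite{ab}. The additional property needed here is that the feedback equals $v_0$ on $P$.

\begin{proposition}\label{prop:patch}
There are a locally finite family of relatively compact open sets $U_i$, $i\ge1$, smooth maps $v_i:\Omega\to\R^m$, and continuous functions $\varphi_i:\Omega\to(0,\infty]$ with the following properties, where $X_i:=f+gv_i$.
\begin{itemize}
\item[(P1)] $\varphi_i$ is finite exactly on $U_i$, and is smooth there.
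\item[(P2)] $W:=\min_i\varphi_i$ is finite, $W\to0$ as $x\to0$, and $W\to\infty$ as $|x|\to\infty$.
\item[(P3)] $X_i\varphi_i<0$ wherever $\varphi_i=W$.
\item[(P4)] $|v_i|\le\rho$ on $U_i$, and $v_i=v_0$ if $U_i$ meets $P$.
\end{itemize}
\end{proposition}

\begin{proof}
Fix $x\in A_k$ and its chain. Discard constant arcs, and subdivide the others so that each lies in a flow box of its vector field. Let the $j$th arc run from $x_{j-1}$ to $x_j$, for $1\le j\le J$. Choose $2^{k+1}=c_0>c_1>\dots>c_J=2^k$. Functions $\varphi^j$ satisfying
\[
\varphi^j>c_j\ \text{ everywhere},\qquad\varphi^j(x_{j-1})<c_{j-1}
\]
are constructed for $j=J,\dots,1$ as follows.

Put $Q_J=A_{k-1}^\circ$, and $Q_j=\{\varphi^{j+1}<c_j\}$ for $j<J$. This is an open neighborhood of $x_j$. Take coordinates $(t,\xi)$ in which the vector field of the $j$th arc is $\partial_t$ and the arc is $[0,T]\times\{0\}$. For small $s>0$, the tube $(-s,T+s)\times\{|\xi|<s\}$ has compact closure in the chart and in $D_k$. It misses $P$ if the arc does, and its part $\{t\ge T\}$ lies in $Q_j$. Set
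\[
\varphi^j=a(t)+\frac{|\xi|^2}{s^2-|\xi|^2}
\]
in the tube, and $\varphi^j=\infty$ elsewhere. Here $a>c_j$ is smooth, tends to $\infty$ at both ends, and satisfies $a(0)<c_{j-1}$ and $a'<0$ on $(-s,T)$. Attach to the tube the input of its arc, which is $v_0$ or a constant.

For each $k$, keep finitely many chains whose sets $\{\varphi^1<2^{k+1}\}$ cover $A_k$. Enumerate all their tubes. Then (P1) and (P4) hold. Moreover, $W<2^{k+1}$ on $A_k$, and $W>2^{k}$ outside the bounded set $\bigcup_{k'<k}D_{k'}$. This gives (P2).

On the part $\{t\ge T\}$ of a tube one has $W<c_j<\varphi^j$. For $j<J$ this follows from the definition of $Q_j$, and for $j=J$ from $W<2^k$ on $A_{k-1}$. On the rest of the tube, $\partial_t\varphi^j<0$. This gives (P3).
\end{proof}

\subsection{Two Correction Terms}

Interpolating between the $v_i$ can destroy the decrease of $W$ near the points where two of the $\varphi_i$ are equal. Two small correction terms repair this. Define
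\[
\cH_1\psi(x):=\max_{|u|\le\rho(x)}\big((f+gu)\psi\big)(x).
\]
This operator is subadditive. Fix a smooth $\omega:\R\to[0,1]$, supported in $[-1,1]$, with $\omega(0)=1$.

The first term handles the zeros of the noise outside $E_\rho$. These zeros are moved into thin slabs that every admissible velocity crosses. The term plays the role of the width functions in \cite{acp}.

\begin{lemma}\label{lem:c1}
Let $C\subset\Omega$ be closed and disjoint from $P\cup\{g=0\}$, and let $\eta$ and $M$ be gauges. There are smooth $B_2:\Omega\to\R^{m\times d}$ and $\psi:\Omega\to\R$ such that $|\psi|\le\eta$ and $\cH_1\psi\le\eta$ on $\Omega$, and $\cH_1\psi<-M$ on $C\cap\{gB_2=0\}$.
\end{lemma}

\begin{proof}
A point of $C\cap E_\rho$ has a compact neighborhood on which $gB_1\ne0$. At a point of $C\setminus E_\rho$, the compact convex set $\{f+gu\mid|u|\le\rho\}$ does not contain zero. Such a point has a compact neighborhood $K$ inside a small open ball $U$, with $\overline U\subset\Omega$, such that on $\overline U$
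\begin{itemize}
\item a linear function $\tau$ satisfies $(f+gu)\tau\ge1$ for all $|u|\le\rho(x)$;
\item a fixed entry $g_{ab}$ of the matrix $g$ does not vanish.
\end{itemize}
Cover $C$ by a locally finite family of neighborhoods of these two kinds, with the balls also locally finite. Let $C^0$ be the closed union of those of the first kind. Enumerate those of the second kind as $K^1,K^2,\dots$, and put $B^0=B_1$.

At stage $j$, write $K=K^j$, and take a smooth cutoff $0\le\chi\le1$ that is supported in $U$ and equals one on $K$. Obtain $B^j$ by adding
\[
\varepsilon\,\chi(x)\sin(\tau(x)/\delta)
\]
to the entry $(b,1)$ of $B^{j-1}$. Here $\varepsilon>0$ is arbitrary, and $\delta$ will be chosen last. At a zero of $gB^j$ in $K$, one has
\[
\sin(\tau/\delta)=c(x):=-\frac{(gB^{j-1})_{a1}}{\varepsilon g_{ab}} .
\]
The function $c$ is smooth on $\overline U$ and independent of $\delta$. Let $q(x,\theta)=\omega((\sin\theta-c(x))/r)$, and let $\bar q(x)$ be its mean over a period in $\theta$. Then $\bar q\to0$ uniformly as $r\to0$. Put
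\[
\psi^j(x)=\lambda\delta\chi(x)\int_0^{\tau(x)/\delta}\big(\bar q(x)-q(x,\theta)\big)\,d\theta .
\]
The integral is periodic in its upper limit. Hence, for fixed $\varepsilon$, $\lambda$, and $r$, one has $\psi^j=O(\delta)$ and
\[
(f+gu)\psi^j=\lambda\chi\cdot\big(\bar q-q(x,\tau/\delta)\big)\cdot(f+gu)\tau+O(\delta),
\]
uniformly for $x\in U$ and $|u|\le\rho(x)$. At the zeros of $gB^j$ in $K$ one has $q=1$. Choose $\lambda$ large, then $r$ small, and then $\delta$ small. This gives $|\psi^j|\le2^{-j}\eta$ and $\cH_1\psi^j\le2^{-j}\eta$ everywhere, and $\cH_1\psi^j<-M-\eta$ at those zeros. Thus $gB^j\ne0$ on the compact set
\[
C^j:=K^j\cap\{\cH_1\psi^j\ge-M-\eta\}.
\]

At stage $j$, choose $\varepsilon$ so small that $|g(B^j-B^{j-1})|\le2^{-j-1}|gB^i|$ on $C^i$ for all $0\le i<j$. This is possible because $\chi$ has compact support. Then the locally finite limit $B_2:=\lim B^j$ satisfies $gB_2\ne0$ on every $C^i$. A zero of $gB_2$ in $C$ therefore lies in some $K^j\setminus C^j$. By subadditivity, $\psi=\sum_j\psi^j$ has the required properties.
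\end{proof}

The second term uses the noise. It expresses the familiar fact that a diffusion spends no time on a hypersurface crossed by its noise. For smooth vector fields $\sigma_1,\dots,\sigma_d$ on $\Omega$, define the subadditive operator
\[
\cH_2\psi:=\cH_1\psi+\frac12\sum_l\sigma_l^2\psi .
\]

\begin{lemma}\label{lem:c2}
Let a closed set $\Gamma\subset\Omega$ be covered by countably many sets $\{x\in U\mid h=0,\ \sigma_lh\ne0\}$, where $U$ is open and $h$ is smooth on $U$. For any gauges $\eta$ and $M$, there is a smooth $\psi$ with $|\psi|\le\eta$ and $\cH_2\psi\le\eta$ on $\Omega$, and $\cH_2\psi<-M$ on $\Gamma$.
\end{lemma}

\begin{proof}
Cover each $\Gamma\cap A_k$ by countably many compact subsets of $A_k$, each contained in one of the given sets. Enumerate all these compact sets as $K^1,K^2,\dots$. For $K^j\subset A_k$, take a cutoff $\chi\ge0$ that equals one on $K^j$ and has compact support in $U\cap(A_{k-1}\cup A_k\cup A_{k+1})$. Let $\Theta''=\omega$ and $\Theta(0)=\Theta'(0)=0$, and put
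\[
\psi^j=-\lambda\chi\,\delta^2\,\Theta(h/\delta).
\]
Since $|\Theta'|\le1$, both $\psi^j$ and its gradient are $O(\delta)$, and
\[
\cH_2\psi^j=-\frac\lambda2\,\chi\,\omega(h/\delta)\sum_l(\sigma_lh)^2+O(\delta).
\]
Choose $\lambda$ large and then $\delta$ small. Then $|\psi^j|\le2^{-j}\eta$ and $\cH_2\psi^j\le2^{-j}\eta$ everywhere, and $K^j$ lies in the open set $\{\cH_2\psi^j<-M-\eta\}$. For each $k$, select finitely many of these open sets, with $K^j\subset A_k$, that cover $\Gamma\cap A_k$. The sum of the selected $\psi^j$ is locally finite and has the required properties.
\end{proof}

\subsection{Construction of the Stabilizer}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
\emph{Step 1: margins.} Take the family of Proposition~\ref{prop:patch}. The set $\{\varphi_i=W\}$ is compact in $U_i$. Choose a compact neighborhood $K_i\subset U_i$ of it on which $X_i\varphi_i<0$. Then $\varphi_i-W\ge\mu_i$ outside $K_i$, for some constant $\mu_i>0$. Choose $\delta_i>0$ with $\delta_i<\frac12\min\varphi_i$, and with $\delta_i<\mu_j/2$ whenever $U_i$ meets $U_j$. These choices give the following property.
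\begin{itemize}
\item[(M)] If each finite value $\varphi_i(x)$ is changed by at most $\delta_i$, then the minimum stays in $[W(x)/2,\,3W(x)/2]$, and it is attained only by indices with $x\in K_i$.
\end{itemize}
Choose gauges $\alpha$ and $M$ such that, for all $i,j\ge1$,
\begin{equation}\label{eq:gauges}
X_i\varphi_i<-5\alpha\ \text{ on }K_i,\qquad X_j\varphi_i\le M-4\alpha\ \text{ on }K_i\cap K_j .
\end{equation}
Put $\eta=\min\{\alpha,W/8\}$ and
\[
C:=\bigcup_{i,j}\{x\in K_i\cap K_j\mid X_j\varphi_i\ge-5\alpha\}.
\]
The set $C$ is closed. At a point of $K_i\cap K_j$ that lies in $P\cup\{g=0\}$, one has $X_i=X_j$ by (P4). Hence $C$ is disjoint from $P\cup\{g=0\}$.

\emph{Step 2: the diffusion coefficient.} Lemma~\ref{lem:c1} gives $B_2$ and a function $\psi_1$. Put $B=\beta B_2$, with $\beta$ as in \eqref{eq:beta}. If $Y_l=gB_2e_l$, then $\sigma_l^2=\beta^2Y_l^2+\beta(Y_l\beta)Y_l$. So $\beta$ can be chosen such that $B$ satisfies the prescribed bound and
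\begin{equation}\label{eq:small}
\frac12\sum_l\sigma_l^2(\varphi_i+\psi_1)\le\alpha\quad\text{on }K_i,\text{ for all }i .
\end{equation}
At each point of the closed set $C':=C\cap\{\cH_1\psi_1\ge-M\}$, some $\sigma_l$ is nonzero.

\emph{Step 3: the switching set.} Real polynomials $\pi_i$ of degree at most $n$ are chosen successively, and $\tilde\varphi_i:=\varphi_i+\pi_i$. They are taken so small that $|\pi_i|\le\delta_i/2$ on $U_i$ and $\cH_2\pi_i\le\alpha$ on $K_i$. It is also required that, for $j<i$, each $l$, and $h=\tilde\varphi_i-\tilde\varphi_j$,
\begin{equation}\label{eq:jet}
(h,\sigma_lh,\dots,\sigma_l^nh)\ne0\quad\text{on }U_i\cap U_j\cap\{\sigma_l\ne0\}.
\end{equation}
This holds for almost every $\pi_i$ by Lemma~\ref{lem:sard}. Indeed, if $\sigma_l(z)\ne0$, take an affine function $\ell$ with $\ell(z)=0$ and $\sigma_l\ell(z)=1$. The matrix $(\sigma_l^a(\ell^b)(z))_{0\le a,b\le n}$ is triangular with nonzero diagonal, so the rank in that lemma is $n+1$.

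Consider the closed set
\[
\Gamma:=C'\cap\bigcup_{i\ne j}\{x\in K_i\cap K_j\mid\tilde\varphi_i=\tilde\varphi_j\}.
\]
By \eqref{eq:jet}, it is covered by the countably many sets $\{\sigma_l^{a-1}h=0,\ \sigma_l^ah\ne0\}$ with $1\le a\le n$. Lemma~\ref{lem:c2} gives a function $\psi_2$. The closed set $C'':=C'\cap\{\cH_2\psi_2\ge-M\}$ is disjoint from $\Gamma$. Hence there are constants $0<\epsilon_i\le\delta_i/2$ with
\begin{equation}\label{eq:gap}
\epsilon_i+\epsilon_j<|\tilde\varphi_i-\tilde\varphi_j|\quad\text{on }C''\cap K_i\cap K_j,\quad i\ne j .
\end{equation}

\emph{Step 4: smoothing.} The standard regularized minimum is used (cf.\ \cite[Ch.~I, \S5]{demailly}). Let $\theta_i$ be independent random variables with smooth densities supported in $[-\epsilon_i,\epsilon_i]$. Put
\[
V_0(x):=\mathbb E\min_i\big(\tilde\varphi_i(x)+\theta_i\big),
\]
and let $p_i(x)$ be the probability that $i$ attains the minimum. By (M), $p_i=0$ outside $K_i$.

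Near a given point, only the finitely many indices whose $K_i$ contains that point occur. There, $V_0$ is a smooth concave function of the corresponding $\tilde\varphi_i$, being the convolution of the minimum with a smooth density. Its partial derivatives are the $p_i$. Thus $V_0$ and the $p_i$ are smooth, $\sum_ip_i=1$, and
\[
\nabla V_0=\sum_ip_i\nabla\tilde\varphi_i,\qquad\sigma_l^2V_0\le\sum_ip_i\,\sigma_l^2\tilde\varphi_i .
\]
Define
\[
v:=\sum_jp_jv_j,\qquad V:=V_0+\psi_1+\psi_2 .
\]
Then $|v|\le\rho$, $f+gv=\sum_jp_jX_j$, and $W/4\le V\le2W$. By \eqref{eq:small} and $\cH_2\pi_i\le\alpha$,
\begin{equation}\label{eq:final}
\cL V\le\sum_{i,j}p_ip_j\,X_j\varphi_i+2\alpha+\cH_1\psi_1+\cH_2\psi_2 .
\end{equation}
Each of the last two terms is at most $\alpha$. There are three cases.
\begin{itemize}
\item Outside $C$, the double sum is at most $-5\alpha$, by the definition of $C$.
\item On $C''$, only one $p_i$ is nonzero, by \eqref{eq:gap}. The double sum is at most $-5\alpha$, by \eqref{eq:gauges}.
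\item On $C\setminus C''$, one of the last two terms is less than $-M$. The double sum is at most $M-4\alpha$, by \eqref{eq:gauges}.
\end{itemize}
In each case \eqref{eq:final} gives $\cL V\le-\alpha$. By (P2) and Lemma~\ref{lem:lyap}, $(v,B)$ is a stabilizer. The last assertion of the theorem follows from $|v|\le\rho$.
\end{proof}

\section{Case Studies}\label{sec:case}

In this section, $N$ is computed for two families. Both computations use the Borsuk--Ulam theorem \cite{matousek}: a continuous odd map $\Sp^k\to\R^{j}$ with $j\le k$ has a zero.

\subsection{Controllable Systems that Need $k$ Wiener Processes}

\begin{theorem}\label{thm:ex1}
For every $k\ge1$, there is a polynomial driftless system, bracket generating at every point, with $N=\nu=k$. A smooth system with the same properties exists in dimension $3k+2$.
\end{theorem}

\begin{proof}
Let $\iota:\Sp^k\to\R^s\setminus\{0\}$ be an even smooth map that embeds the projective space $\R P^k$. Let $G(z)$ be a smooth matrix function on $\R^s$ with $G(\iota(p))=pp^T$. Let $h_0\ge0$ be a smooth function with zero set $\iota(\Sp^k)$. Whitney's embedding theorem allows $s=2k+1$. For a polynomial choice, let $\R^s$ be the space of symmetric matrices of size $k+1$, and take
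\[
\iota(p)=pp^T,\qquad G(z)=z,\qquad h_0(z)=|z^2-z|^2+(\tr z-1)^2 .
\]
With state $(z,y)\in\R^s\times\R^{k+1}$, input $(u',u'',u''')$, and $h=h_0(z)+|y|^2$, consider
\[
\dot z=h\,u',\qquad\dot y=h\,u''+G(z)u''' .
\]
The system is fully actuated except at the points $(\iota(p),0)$. At such a point, the input vector field $Y=(0,G(z)p)$ satisfies $h=Yh=0$ and $Y^2h=2$. Hence $[Y,[Y,hc]]=2c$ there, for every constant vector $c$. So the system is bracket generating.

Take a law of order $d$. At $(\iota(p),0)$, its $d+1$ vector fields $gv,\sigma_1,\dots,\sigma_d$ have the form $(0,(p^Tb_l(p))\,p)$, where the $b_l$ are continuous and even. The map $p\mapsto(p^Tb_l(p))_{l=0}^d$ is odd, so it has a zero if $d<k$. Thus $\nu\ge k$.

Conversely, the $k+1$ vector fields $(0,(GG^T+hI)e_j)$ are combinations of the input vector fields. They have no common zero, because $\tr(GG^T+hI)>0$. Thus $\nu=k$, and $N=k$ by Corollary~\ref{cor:dl}.
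\end{proof}

\begin{remark}
For $k=2$, this is a controllable polynomial system on $\R^9$ that no law with one Wiener process stabilizes. The spurious equilibrium exists for all continuous $v$ and $B$, and for It\^o as well as Stratonovich noise. Together with Corollary~\ref{cor:rank}, the theorem shows that the largest value of $N$ among smooth bracket-generating driftless systems grows linearly with the dimension.
\end{remark}

\subsection{A Twisted Family of Artstein's Circles}

The next family is built from circles through the origin, as in Artstein's planar example \cite{artstein}. For $m\ge2$, it shows that the assumption $E\subset\Lambda$ cannot be removed from Theorem~\ref{thm:main}. It also shows that both upper bounds in that theorem are attained.

\begin{theorem}\label{thm:ex2}
For every $m\ge1$, there is an asymptotically controllable polynomial system with $m$ inputs for which $\nu=m-1$ and $N=m$.
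\end{theorem}

\begin{proof}
The state is $x=(z,y)$, where $z$ is a symmetric $m\times m$ matrix and $y\in\R^m$. Put
\[
Q=\begin{bmatrix}1-\tr z&y^T\\y&z\end{bmatrix},\qquad h=|Q^2-Q|^2,
\]
and consider
\[
\dot z=-hz+y(zu)^T+(zu)y^T,\qquad\dot y=-hy+(1-2\tr z)\,zu .
\]
The function $h$ vanishes exactly when $Q$ is a projector of rank one. So the set $\mathcal S=\{h=0\}$ consists of the points
\[
x(\theta,p)=(\sin^2\theta\;pp^T,\ \sin\theta\cos\theta\;p),\qquad0\le\theta\le\pi,\quad p\in\Sp^{m-1}.
\]
They satisfy $|x(\theta,p)|=\sin\theta$ and $x(\pi-\theta,-p)=x(\theta,p)$. By substitution, each circle with fixed $p$ is invariant, and on it
\[
\dot\theta=\sin^2\theta\;p^Tu .
\]

\emph{Controllability.} On $\mathcal S$, one of the inputs $\pm p$ drives the state to the origin with nonincreasing norm. Off $\mathcal S$, the input $u=0$ moves the state radially inward, and the state converges to a point $x_\infty\in\mathcal S$. If $x_\infty\ne0$, wait until the state is close to $x_\infty$, and then apply the input for $x_\infty$. By continuous dependence, any ball about the origin is reached inside $\{|x|<2|x_0|\}$. So the system is asymptotically controllable, and $N\le m$.

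\emph{Proof that $\nu\le m-1$.} The common zeros of $g_2,\dots,g_m$ in $\mathcal S\setminus\{0\}$ form the closed set $\mathcal S_1=\{x(\theta,e_1)\mid0<\theta<\pi\}$. The vectors $x$ and $g_1(x)$ are independent on $\mathcal S_1$. Take a smooth $\chi$ on $\Omega$ that equals one on $\mathcal S_1$ and vanishes wherever these vectors are dependent. Let $v=\chi e_1$ and $B=[e_2\ \cdots\ e_m]$. The drift $-hx+\chi g_1$ vanishes in $\Omega$ only where $\chi=h=0$, and $gB\ne0$ at such points.

\emph{Proof that $N\ge m$.} Take a stabilizer of order $d$. On each circle, the closed loop is $d\theta=a_0\,dt+\sum_la_l\circ dw_l$, where
\[
a(\theta,p)=(a_0,\dots,a_d)=\sin^2\theta\;p^T[v\ \ B](x(\theta,p)).
\]
For $0<\theta<\pi$, the map $a$ has no zero, and $a(\pi-\theta,-p)=-a(\theta,p)$. By (S1), there is $\theta_0\in(0,\pi/2)$ such that, for every $p$, the path from $x(\theta_0,p)$ reaches $\{|x|=1\}$ with probability less than one.

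The vector $a(\theta_0,p)$ is never a positive multiple of $e_0:=(1,0,\dots,0)$. Otherwise the noise vanishes at $\theta_0$ and the drift is positive there. By the support theorem, the path from $\theta_0$ then stays in $[\theta_0,\pi)$. By (S2) it tends to $\pi$, so it passes through $\pi/2$ almost surely. This contradicts the choice of $\theta_0$.

Put $\Phi=a$ for $\theta_0\le\theta\le\pi-\theta_0$, and
\[
\Phi(\theta,p)=\frac{\theta}{\theta_0}\,a(\theta_0,p)-\Big(1-\frac\theta{\theta_0}\Big)e_0\qquad\text{for }0\le\theta\le\theta_0 .
\]
Extend $\Phi$ by $\Phi(\pi-\theta,-p)=-\Phi(\theta,p)$. Then $\Phi$ is continuous, has no zero, and does not depend on $p$ at $\theta=0$ or $\theta=\pi$. It is therefore a continuous odd function of $(\cos\theta,\sin\theta\;p)\in\Sp^m$ with values in $\R^{d+1}\setminus\{0\}$. The Borsuk--Ulam theorem gives $d\ge m$.

Hence $N=m$. Since $N\le\nu+1$, it follows that $\nu=m-1$.
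\end{proof}

\section{Conclusion}\label{sec:con}

For smooth input-affine systems and time-invariant laws that are smooth outside the origin, stabilizability by noise is equivalent to asymptotic controllability. The number of Wiener processes needed is $\nu$ or $\nu+1$, where $\nu$ is the number needed to exclude spurious equilibria. If the Lie algebra has rank at least two on $E$, these equilibria are the only further obstruction, for every $d\ge1$. The one-dimensional noise of \cite{ntwy} then suffices exactly for the asymptotically controllable systems with $\nu\le1$.

The proof establishes existence and does not give a closed formula for the stabilizer. The choice between $\nu$ and $\nu+1$ is not decided when the rank assumption fails. It is also not decided when $\nu=0$, where it is the deterministic stabilization problem.

\end{document}
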